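# On the constraint sets that a differential inclusion with auxiliary variables can enforce in linear time

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Penalty dynamics for nonsmooth constrained minimization are designed to reach the constraint set S in a time proportional to the initial distance. The usual hypothesis is that S is defined by a Lipschitz function whose generalized gradient stays away from zero just outside S. We prove that, once auxiliary variables are allowed, both the hypothesis and the conclusion are equivalent to a metric property of the compact set S ⊂ Rⁿ, namely linear local contractibility. It is enough to add n real variables and one angle. The hypothesis needs no additional variable in the plane, but it can need some in dimension three. For every such set and every locally Lipschitz cost, we construct an inclusion in the enlarged space whose trajectories starting near the set all become feasible in finite time and approach the Clarke critical points. A subanalytic set has the property exactly when all its blow-ups, with moving base point, are contractible. In that case, for subanalytic costs, one restoring field gives finite length and convergence of the original variables.**

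Notation:

$B(x,\delta)$: closed Euclidean ball

$d_Q$: distance function of the set $Q$

$\partial\phi$, $\phi^\circ(x;v)$: generalized gradient and directional derivative [6]

$N_S(x)$: Clarke normal cone, that is, the closed cone generated by $\partial d_S(x)$

$\Delta^k$, $\mathrm{bd}(\Delta^k)$: standard $k$-simplex and its boundary

$\mathbf T=\mathbf R/2\mathbf Z$: also regarded as a round circle in $\mathbf R^2$

$z=(x,y,s)$: point of $\mathbf R^n\times\mathbf R^n\times\mathbf T$

$\Sigma=S\times\{0\}\times\mathbf T$: lifted constraint set

$\rho(z)=d_S(x)+\|y\|$: infeasibility of $z$

## I. Introduction

Let $S\subset\mathbf R^n$ be nonempty and compact, and let $\phi:\mathbf R^n\to\mathbf R$ be locally Lipschitz. We study the problem

$$\min_S\phi \qquad \textbf{(MP)}$$

by means of inclusions $z'\in F(z)$. We call $F$ *admissible* if it is upper semicontinuous with nonempty convex compact values. Trajectories are absolutely continuous solutions.

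Nistri and Quincampoix [15], [16], in work connected with the neural network of [10], write $S=\{V\le0\}$ with $V$ locally Lipschitz. Their trajectories follow $-\sigma\partial V$ outside $S$ and $-\partial\phi$ in its interior. The method rests on the existence of $R,m,\eta>0$ such that

$$\|\zeta\|\ge m\quad\text{if }0<d_S(x)<R\text{ and }\zeta\in\partial V(x),\qquad\textbf{(H1)}$$

$$V(x)>\eta\quad\text{if }d_S(x)\ge R.\qquad\textbf{(H2)}$$

The aim is that every trajectory starting near $S$ reach it in time $O(d_S(x(0)))$, remain there, and approach the constrained critical points. We take these to be

$$C=\{x\in S:\ 0\in\partial\phi(x)+N_S(x)\}.$$

We say that a compact set *satisfies* **(H)** if some such $V$ exists; the set may have empty interior. Smooth, convex and epi-Lipschitz sets are given as examples in [16]. This leaves two questions. Which sets satisfy (H)? And could a different inclusion enforce other sets at the same speed?

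Both are answered, up to auxiliary variables, by *linear local contractibility*:

$$\begin{array}{c}\text{there are }\lambda,\delta_0>0\text{ such that, for }x\in S\text{ and }0<\delta\le\delta_0,\\ S\cap B(x,\delta)\text{ can be contracted to a point inside }S\cap B(x,\lambda\delta).\end{array}\qquad\textbf{(LLC)}$$

This condition involves no defining function and is preserved by bi-Lipschitz maps. It holds for finite unions of polytopes, for their bi-Lipschitz images, and for some fractals such as the von Koch curve.

Theorem 1 shows that $S$ satisfies (LLC) if and only if $\Sigma$ satisfies (H). It also shows that, without (LLC), no admissible inclusion enforces any compact product $S\times K$ in linear time. Theorem 2 shows that in the plane (H) itself is equivalent to (LLC).

We then return to (MP). For an arbitrary Lipschitz cost, the convergence statement of [16, Theorem 1] needs an additional hypothesis, since Daniilidis and Drusvyatskiy [9] found periodic subgradient curves containing no critical point. Theorem 3 obtains convergence of all trajectories, for every locally Lipschitz cost and every set satisfying (LLC), from a different inclusion. Theorems 4 and 5 treat subanalytic data without Clarke regularity.

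The closest earlier results go from analytic hypotheses to topology. Conditions of type (H1) yield neighborhood retractions in the work of Ćwiszewski and Kryszewski [8], and the case $V=d_S$ is that of positive $\mu$-reach [5]. Retractions that move $x$ by $O(d_S(x))$ define the $\mathcal L$-retracts of [2]. Their construction from (LLC) is a quantitative form of a classical argument; see [4], [19]. Attractors of flows, without any bound on the reaching time, were characterized through shape theory in [11].

The main new point here is the converse passage, from (LLC) to a penalty function and a restoring field with uniform bounds at all scales. The idea of removing a topological obstruction by a circle factor comes from Mather [13] and Miller [14]. Periodic feedback that alternately stores information and acts on it was used by Coron [7].

## II. Main Results

### A. Characterization of the constraint sets

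*Theorem 1:* For a nonempty compact set $S\subset\mathbf R^n$ the following are equivalent.

(a) $S$ satisfies (LLC).

(b) There is a Lipschitz map $r:\mathbf R^n\to\mathbf R^n$, equal to the identity on $S$, with $d_S(r(x))\le\frac12d_S(x)$ near $S$.

(c) The set $\Sigma\subset\mathbf R^{2n+2}$ satisfies (H).

(d) For some nonempty compact $K\subset\mathbf R^k$, $k\ge0$, there are $c>0$ and an admissible map near $Q=S\times K$ whose trajectories starting close to $Q$ all reach $Q$ by time $c\,d_Q(z(0))$.

These properties hold whenever $S$ itself satisfies (H).

*Proof.* **(a) implies (b).** For $k\ge1$ consider the following property.

$(P_k)$ There is $c_k$ such that, for small $\delta$, every continuous map $\mathrm{bd}(\Delta^k)\to S$ with image of diameter at most $\delta$ extends to a continuous map $\Delta^k\to S$ with image of diameter at most $c_k\delta$.

*Lemma 1:* Condition (LLC) is equivalent to the validity of all the $(P_k)$. It is also equivalent to the existence of a continuous retraction $\pi$ of a neighborhood of $S$ onto $S$ and a constant $a$ with

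$$\|\pi(x)-x\|\le a\,d_S(x).\tag{1}$$

These conditions imply (b).

*Proof.* Clearly (LLC) gives every $(P_k)$. A retraction satisfying (1) gives (LLC), through the homotopy $\pi((1-t)x'+tx)$. Assume now all the $(P_k)$.

Take a Whitney partition of unity $(\psi_i)$ on $\mathbf R^n\setminus S$. It is locally finite, and at most $n_0=n_0(n)$ of its functions are positive at any point. Each $\psi_i$ is supported in a ball $B(a_i,\delta_i/2)$, where $\delta_i=d_S(a_i)$, and has Lipschitz constant $O(1/\delta_i)$.

Keep the indices for which $\delta_i$ is below a small threshold. Let $\mathcal N$ be the nerve, which has one standard simplex for each family of simultaneously positive functions. Then $\psi=(\psi_i)$ maps the points outside $S$ and close to $S$ into $\mathcal N$.

For a simplex $\Delta$, let $\delta_\Delta$ be the largest $\delta_i$ among its vertices. If $\Delta$ is the smallest simplex containing $\psi(x)$, then

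$$\tfrac23d_S(x)\le\delta_\Delta\le2d_S(x).$$

Let $p_i\in S$ be nearest to $a_i$. Two vertices of $\Delta$ satisfy $\|p_i-p_j\|\le3\delta_\Delta$.

Send vertex $i$ to $p_i$ and extend over successive skeleta by $(P_1),\dots,(P_{n_0})$. This gives a map $\mathcal N\to S$ under which each $\Delta$ has image of diameter $O(\delta_\Delta)$. Its composition with $\psi$, extended by the identity on $S$, is a retraction satisfying (1).

To obtain (b), we need extensions with uniform Lipschitz bounds. Put $b=2a+4$. We claim that, given $k$, $L$ and $\epsilon\in(0,1)$, there is $L'$ with the following property, for all $p\in S$ and all small $\delta$. Every $L\delta$-Lipschitz map

$$f:\mathrm{bd}(\Delta^k)\to B(p,\delta),\qquad d_S\circ f\le\epsilon\delta,$$

has an $L'\delta$-Lipschitz extension

$$\bar f:\Delta^k\to B(p,b\delta),\qquad d_S\circ\bar f\le b\epsilon\delta.\tag{2}$$

Identify $\Delta^k$ with the unit ball by a bi-Lipschitz map, and write its points as $te$, with $0\le t\le1$ and $\|e\|=1$. Rescale so that $p=0$ and $\delta=1$, and call the rescaled set $Z$. The map $te\mapsto\pi(tf(e))$ takes values in $Z\cap B(0,1+a)$ and differs from $f$ by at most $a\epsilon$ on the boundary. Approximate it within $\epsilon$ by a Lipschitz map $f_1$.

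The pairs $(Z\cap B(0,1+a),f)$ that can occur form a totally bounded family for the Hausdorff and uniform distances. Choose a finite $\epsilon$-net in this family, and fix one map $f_1$ for each member. For an arbitrary pair, the map $f_1$ of a nearby member satisfies

$$d_Z\circ f_1\le2\epsilon,\qquad\|f_1\|\le a+2,\qquad\|f_1(e)-f(e)\|\le(a+2)\epsilon.$$

Thus $\bar f(te)=f_1(te)+t(f(e)-f_1(e))$ satisfies (2). Only finitely many maps $f_1$ are used, so its Lipschitz constant is uniformly bounded. This proves the claim.

Now lower the threshold if necessary and repeat the construction on $\mathcal N$, using (2). Inductively, on every $k$-simplex the resulting map $f$ has Lipschitz constant and image diameter $O(\delta_\Delta)$, and

$$d_S\circ f\le\tfrac14b^{k-n_0}\delta_\Delta.$$

At each step, (2) is applied with $p$ the image of a vertex and $\delta$ a fixed multiple of $\delta_\Delta$.

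Set $r=f\circ\psi$ outside $S$ and $r(x)=x$ on $S$. Near $S$ we have $d_S(r(x))\le d_S(x)/2$ and $\|r(x)-x\|=O(d_S(x))$. The latter estimate bounds the pointwise Lipschitz constants of $r$ on $S$. If $x\notin S$ and $x'$ is close to $x$, then $\psi(x)$ and $\psi(x')$ lie in a common simplex, so these constants are uniformly bounded outside $S$ too. Hence $r$ is locally Lipschitz. Multiplying $r-\mathrm{id}$ by a cutoff proves (b). □

**(b) implies (c).** We build a vector field in which $s$ is a clock. At each scale, $y$ first records a displacement that would make $x$ almost feasible. Then $y$ is driven to zero, while a normal force on $x$ keeps $x+y$ almost feasible.

Put $A=2(1+\mathrm{Lip}\,r)$ and $D=8A+11$. Fix an even integer $N\ge4D^2$, and set

$$\kappa=N^{-3},\qquad\tau_j=N^{-2j},\qquad b_j=\kappa\tau_j.$$

Choose $q$ with $2^{-q}\le\kappa$, and let $u=r^q-\mathrm{id}$, where $r^q$ is the $q$-th iterate. Summing a geometric series gives, near $S$,

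$$\|u(x)\|\le A\,d_S(x),\qquad d_S(x+u(x))\le\kappa\,d_S(x).\tag{3}$$

Let $\Lambda\ge1$ be a Lipschitz constant of $u$, and put $\omega=N^{-4}/\Lambda$.

For $j\ge1$ define

$$E_j=2\tau_j\mathbf Z\ \setminus\bigcup_{p\in2\tau_{j-1}\mathbf Z}(p-\tau_{j-1},p).$$

The intervals $[p-\tau_j,p-\tau_{j+1}]$, $p\in E_j$, are called *$j$-windows*. They are disjoint and form a 2-periodic family. We shall use three facts.

- Since $\tau_{j-1}\mathbf Z\subset E_j$, a $j$-window begins in every closed interval of length $\tau_{j-1}$.
- Since $E_j\subset E_{j+1}$, each $j$-window is immediately followed by a $(j+1)$-window with the same $p$.
- A $j$-window and a $(j+1)$-window have disjoint interiors, because $E_{j+1}$ misses $(p-\tau_j,p)$ for $p\in E_j$.

Let $\alpha_j,\beta_j\ge0$ vanish outside the $j$-windows. On each such window let them be rescaled copies of fixed smooth bumps, supported inside its first and second half respectively, each with integral $\log(1/\kappa)$.

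Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $[2\kappa,1/2]$ and to 0 outside $(\kappa,1)$. Write $\chi_j=\chi(\rho/\tau_j)$. Let $d_j$ be a standard mollification of $d_S$ at radius $b_j$. Then

$$|d_j-d_S|\le b_j,\qquad\|\nabla d_j\|\le1,\qquad\|\nabla^2d_j\|=O(1/b_j).$$

Near $\Sigma$ and outside it, define $g=(g_1,g_2,1)$ by

$$\begin{aligned}g_1&=-\kappa^{-1}\|y\|\sum_j\chi_j\,\beta_j(s)\,\nabla d_j(x+y),\\ g_2&=\sum_j\chi_j\big[\alpha_j(s)(u(x)-y)-\beta_j(s)y\big].\end{aligned}\tag{4}$$

Call $j$ *active* if $s$ is interior to a $j$-window and $b_j<\rho<\tau_j$. Only active indices contribute to (4). At most one index is active, since consecutive indices are separated in time and $\tau_{j+2}<b_j$. By scaling, $g$ is bounded and is locally Lipschitz with constant $O(1/\rho)$. The function

$$\gamma=\|y\|\sum_j\chi_j\beta_j(s)$$

is also bounded.

For later use we allow two perturbations. A *perturbed trajectory* is an absolutely continuous curve outside $\Sigma$ such that, almost everywhere,

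$$z'=g(z)+(w+\gamma v,0,0),\tag{5}$$

where $\|w\|\le\omega$, and $\langle\nabla d_j(x+y),v\rangle\le\kappa$ whenever $j$ is active.

*Lemma 2:* Put $c=2N^6$. If a perturbed trajectory is defined on an interval of length $T$ and its initial infeasibility $\rho_0$ is small enough, then $T\le c\rho_0$, and $\rho\le c\rho_0$ throughout.

*Proof.* Translate time so that it agrees with the clock. All the assertions below apply as long as the trajectory is defined, and $j$ is large enough for (3) to hold when $\rho\le\tau_j$.

Consider an interval $[t_2,t]$ in the second half of a $j$-window, on which no other index is active. There $\|y\|'=-\gamma$ and

$$\frac d{dt}d_j(x+y)\le\gamma\big(\|\nabla d_j\|-\kappa^{-1}\|\nabla d_j\|^2+\kappa\big)+\omega\le2\kappa\gamma+\omega.$$

Since $\omega\tau_j\le b_j$ and $\rho\le d_S(x+y)+2\|y\|$, we get

$$\rho(t)\le d_S(x(t_2)+y(t_2))+3b_j+2\kappa\|y(t_2)\|+2\|y(t)\|.\tag{6}$$

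*First claim.* Let $b_j\le\mu\le\tau_j/(2D)$. If $\rho\le\mu$ at some time of a $j$-window, then $\rho\le D\mu$ during the rest of that window.

Since $D\mu<\tau_j$, it suffices to treat an interval that starts with $\rho=\mu$ and on which $\mu\le\rho\le\tau_j$. Only $j$ can be active there.

In the first half of the window, $\|x'\|\le\omega$, so $d_S(x)\le2\mu$. As $y$ moves towards $u(x)$, (3) gives $\|y\|\le2A\mu$. Thus $\rho\le2(A+1)\mu$. In the second half, (6) gives

$$\rho\le8(A+1)\mu+3\mu=D\mu.$$

*Second claim.* If $\rho\le\tau_j/(2D)$ at the beginning of a $j$-window, then $\rho\le\tau_{j+1}/(2D)$ at its end.

Since $N\ge4D^2$, it suffices to obtain the bound $2Db_j$. By the first claim, $\rho\le\tau_j/2$ throughout. If $\rho\le2b_j$ at some time, the first claim with $\mu=2b_j$ concludes the argument.

Otherwise $\chi_j=1$ throughout. In the first half,

$$\frac d{dt}\|y-u(x)\|\le-\alpha_j\|y-u(x)\|+\Lambda\omega.$$

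Initially $\|y-u(x)\|\le\tau_j$. At the midpoint we therefore have $\|y-u(x)\|\le2b_j$, and (3) gives $d_S(x+y)\le3b_j$. The second half multiplies $y$ by $\kappa$. By (6), the final value of $\rho$ is at most $8b_j\le2Db_j$.

*Conclusion.* Choose $j$ with $\tau_{j+2}<\rho_0\le\tau_{j+1}$. If the initial time belongs to a $j$-window, then $\rho\le D\tau_{j+1}$ until that window ends.

Between $j$-windows no index is active when

$$\tau_{j+1}\le\rho\le b_{j-1}=N\tau_{j+1},$$

so in that range $|\rho'|\le\omega$. The next $j$-window begins within time $\tau_{j-1}$. Until then,

$$\rho\le D\tau_{j+1}+\omega\tau_{j-1}\le(D+1)\tau_{j+1}\le\tau_j/(2D).$$

Apply the two claims successively to the windows of indices $j,j+1,\dots$ having the same $p$. On the window of index $i$ we have $\rho\le\tau_i/2$. The trajectory therefore cannot be defined outside $\Sigma$ at time $p$. It follows that $T\le\tau_{j-1}+\tau_j\le c\rho_0$ and $\rho\le\tau_j\le c\rho_0$. □

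The next lemma uses Massera's classical integral formula for a Lyapunov function.

*Lemma 3:* Let $Q$ be compact in $\mathbf R^k$ or $\mathbf R^k\times\mathbf T$, and let $\rho$ be a Lipschitz function comparable to $d_Q$. Let $g$ be a bounded field defined near $Q$ and outside it, locally Lipschitz with constant $O(1/\rho)$. Suppose that its integral curves starting near $Q$ reach $Q$ in time $O(\rho(z(0)))$. Then there is a Lipschitz function $V_0\ge0$ near $Q$, vanishing exactly on $Q$, such that

$$\langle\zeta,g(z)\rangle\le-\tfrac12\qquad(z\notin Q,\ \zeta\in\partial V_0(z)).\tag{7}$$

*Proof.* The field $\rho g$, extended by zero on $Q$, is Lipschitz near $Q$. Its flow $\Phi_t$ reparametrizes the curves of $g$. Hence, for some $c_1\ge1$ and all $z$ near $Q$,

$$\int_0^\infty\rho(\Phi_tz)\,dt\le c_1\rho(z),\qquad\sup_{t\ge0}\rho(\Phi_tz)\le c_1\rho(z).$$

Put $T=2c_1^2$. At some $t\le T$ we have $\rho(\Phi_tz)\le\rho(z)/(2c_1)$, and so $\rho(\Phi_Tz)\le\rho(z)/2$. The function

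$$V_0(z)=\int_0^T\rho(\Phi_tz)\,dt$$

is Lipschitz and vanishes exactly on $Q$. At its points of differentiability outside $Q$,

$$\rho(z)\langle\nabla V_0(z),g(z)\rangle=\rho(\Phi_Tz)-\rho(z)\le-\rho(z)/2.$$

Since $g$ is continuous outside $Q$, limits and convex combinations give (7). □

Lemma 2 with $v=w=0$ allows us to apply Lemma 3 to $\Sigma$. As $g$ is bounded, (7) bounds $\partial V_0$ away from zero outside $\Sigma$.

Near the circle $\mathbf T\subset\mathbf R^2$ use coordinates $(s,\xi)$, where $\xi$ is the signed distance to the circle. Then $V_0(x,y,s)+|\xi|$ satisfies (H1) for $\Sigma\subset\mathbf R^{2n+2}$. Truncate this function at a small positive value, and extend it by that value away from $\Sigma$. After decreasing $R$, both (H1) and (H2) hold.

**(c) implies (d).** Let $Q$ be any compact set satisfying (H), and let $L$ be a Lipschitz constant of $V$ near $Q$. If $\zeta_0$ is the element of least norm of $\partial V(z)$, the vector $-\zeta_0/\|\zeta_0\|$ has scalar product at most $-m$ with every element of $\partial V(z)$. Upper semicontinuity and a partition of unity give a smooth field $\nu$ on $\{0<d_Q<R\}$ with

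$$\|\nu\|\le1,\qquad\langle\zeta,\nu(z)\rangle\le-m/2\quad(\zeta\in\partial V(z)).\tag{8}$$

Set $F=\{\nu\}$ outside $Q$ and $F=B(0,1)$ on $Q$. This map is admissible. Outside $Q$ we have $0<V\le Ld_Q$, and $V$ decreases at rate at least $m/2$. This proves (d) with $c=2L/m$. Taking $Q=S$ shows that (d) also holds when $S$ satisfies (H).

**(d) implies (a).** First, $Q$ is invariant. Suppose that a trajectory is in $Q$ at time $t_1$ and outside $Q$ on $(t_1,t_2]$. Restarting it just after $t_1$ forces a return before $t_2$, which is impossible. Thus every trajectory starting near $Q$ belongs to $Q$ at time $c\,d_Q(z(0))$.

Let $M$ bound $F$ near $Q$, and fix a small $\delta$. By the approximate selection theorem [1], there are locally Lipschitz fields $f_i$, bounded by $M$, whose graphs lie within $1/i$ of the graph of $F$. By the convergence theorem [1], uniform limits of their solutions are trajectories of $F$.

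For $d_Q(z)\le\delta$, let $r_i(z)$ be the value at time $c\,d_Q(z)$ of the solution of $f_i$ starting from $z$. This map is continuous, and $\|r_i(z)-z\|\le Mc\,d_Q(z)$. The Ascoli theorem and the preceding paragraph show that $d_Q\circ r_i\to0$ uniformly.

Compose such maps, chosen successively with $d_Q\circ r_i\le\delta/2,\delta/4,\dots$. The compositions converge uniformly to a retraction of $\{d_Q\le\delta\}$ onto $Q$ that moves points by at most $2Mc\delta$.

Fix $x\in S$ and $k_0\in K$. Apply this retraction to $((1-t)x'+tx,k_0)$ and project onto $S$. This contracts $S\cap B(x,\delta)$ inside $S\cap B(x,(1+2Mc)\delta)$, and completes the proof of Theorem 1. □

In the plane, conformal mapping replaces the auxiliary variables.

*Theorem 2:* A nonempty compact set $S\subset\mathbf R^2$ satisfies (H) if and only if it satisfies (LLC).

*Proof.* Only sufficiency remains. By Lemma 1, $S$ is a compact neighborhood retract. It therefore has finitely many components, each with finitely many complementary domains [4]. Isolated points are immediate, so we may assume that $S$ is connected and is not a point. It suffices to construct the field of Lemma 3 in each complementary domain $\Omega$.

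Let $f$ map the unit disc conformally onto $\Omega$. In the unbounded case include $\infty$ in $\Omega$ and take $f(0)=\infty$. Let $g$ be the unit tangent to the images of the outward radii. Near $S$, Koebe's estimates show that $d_S(f(w))$ is comparable to $(1-|w|)|f'(w)|$, and that $g$ has local Lipschitz constant $O(1/d_S)$. We must bound the length of the remaining part of each radial curve.

We use the following fact [17, Corollary 4.18]. For a conformal map of the disc into the plane, a point $w$ can be joined to any boundary arc of harmonic measure at least $1/6$ at $w$ by a hyperbolic ray whose image has length $O((1-|w|)|f'(w)|)$. In the unbounded case we apply it to $1/(f-p)$, with $p\in S$ at distance at least $\mathrm{diam}(S)/3$ from $f(w)$.

Let $w=te$, with $|e|=1$ and $t$ close to 1, and put $\delta=d_S(f(w))$. Choose one such ray on each side of the diameter through $e$. Their images form a crosscut of length $O(\delta)$ that separates $f(0)$ from $f((t,1)e)$.

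By (LLC), its endpoints coincide or are joined in $S$ by an arc of diameter $O(\delta)$. The resulting Jordan curve encloses one side of the crosscut. For small $\delta$ this is not the side containing $f(0)$. Hence $f((t,1)e)$ lies within $O(\delta)$ of $f(w)$.

Set $t_i=1-4^{-i}(1-t)$ and $\delta_i=d_S(f(t_ie))$. The discs of center $t_ie$ and radius $(1-t_i)/2$ are disjoint. Their images have diameter $O(\delta_i)$ and area comparable to $\delta_i^2$. Applying the preceding conclusion at $t_ke$ and comparing areas gives, uniformly in $k$,

$$\sum_{i\ge k}\delta_i^2=O(\delta_k^2).$$

These tails therefore decrease geometrically. The length of $f((t,1)e)$ is $O(\sum_i\delta_i)=O(\delta)$. Lemma 3 and truncation give (H). □

### B. Behavior of the trajectories for a locally Lipschitz cost

The next result assumes no chain rule for $\phi$ or $d_S$, and no Sard property.

*Theorem 3:* Let $S$ satisfy (LLC), and let $\phi$ be locally Lipschitz. There is an admissible map $F$ near $\Sigma$ in $\mathbf R^{2n}\times\mathbf T$ such that, for every trajectory starting close to $\Sigma$:

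(i) $z(t)$ reaches $\Sigma$ by time $2c\sqrt{\rho(z(0))}$ and remains there, where $c$ depends only on $S$;

(ii) $\phi(x(t))$ is nonincreasing once $\Sigma$ is reached;

(iii) $d_C(x(t))\to0$ as $t\to+\infty$.

*Proof.* Keep the notation of (4) and Lemma 2. Let $\ell$ be a Lipschitz constant of $\phi$ near $S$, and put $\ell_1=1+\ell/\kappa$. The set

$$C_0=\{x\in S:\ 0\in\partial\phi(x)+(2\ell_1/\kappa)\,\partial d_S(x)\}$$

is closed and contained in $C$.

For $x\in S\setminus C_0$, separation gives a vector $v_x$ with

$$\phi^\circ(x;v_x)+(2\ell_1/\kappa)\,d_S^\circ(x;v_x)<0.$$

Since $d_S^\circ(x;\cdot)\ge0$ on $S$, we may normalize it so that $\phi^\circ(x;v_x)=-2\ell_1$. Then $d_S^\circ(x;v_x)<\kappa$.

Generalized directional derivatives are upper semicontinuous in the point and convex in the direction. A locally finite partition of unity therefore gives an open set $U$ with $U\cap S=S\setminus C_0$, a continuous field $v$ on $U$, and a positive continuous function $h$ on $U$, such that

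$$\phi^\circ(x;v(x))\le-\ell_1,\qquad d_S^\circ(x';v(x))\le\kappa\quad\text{if }\|x'-x\|\le2h(x).\tag{9}$$

Decrease $h$ so that $h\le1$, $h\|v\|^4\le1$, and $h$ extends continuously by zero outside $U$.

Outside $\Sigma$ define

$$f=(\rho+h)^{1/2}\big[g+((\omega h+\gamma\vartheta)v,0,0)\big],\qquad\vartheta=\max\{0,1-\rho/h\},$$

where the terms containing $v$ are zero for $x\notin U$. This field is continuous. Since $\vartheta>0$ implies $\rho<h$,

$$\|f\|=O\big((\rho+h)^{1/2}+h^{1/4}\big).\tag{10}$$

Let $F=\{f\}$ outside $\Sigma$. On $\Sigma$, which has empty interior, let $F$ be the convex hull of the limit values of $f$. Then $F$ is admissible.

Suppose that $j$ is active and $\vartheta>0$. Then $\|y\|+b_j\le2\rho<2h$. Averaging (9) gives $\langle\nabla d_j(x+y),\vartheta v\rangle\le\kappa$. Also $\|\omega hv\|\le\omega$. Thus a trajectory of $f$, reparametrized by its clock, is a perturbed trajectory.

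Let it remain outside $\Sigma$ on $[0,T]$. Lift the clock to $\mathbf R$ and put $e(t)=s(T)-s(t)$. Lemma 2 keeps the trajectory near $\Sigma$. Applied from time $t$, it gives $e(t)\le c\rho(t)$, and hence $e'\le-(e/c)^{1/2}$. Therefore

$$T\le2\sqrt{c\,e(0)}\le2c\sqrt{\rho(z(0))}.$$

Invariance follows by restarting just after a supposed exit, as in Theorem 1. This proves (i).

At a point of $\Sigma$ with $x\in C_0$, (10) gives $F=\{0\}$. If $x\notin C_0$, the first component of any limit value of $f$ has the form

$$h^{1/2}\big[\omega h\,v+\bar\gamma\,(v-\zeta/\kappa)\big],\qquad\bar\gamma\ge0,\quad\|\zeta\|\le1.$$

By (9), $\phi^\circ(x;v-\zeta/\kappa)\le-1$. By sublinearity, every trajectory in $\Sigma$ satisfies

$$\frac d{dt}\phi(x(t))\le\phi^\circ(x(t);x'(t))\le-\omega\,h(x(t))^{3/2}$$

almost everywhere. This proves (ii).

The function $h(x(t))^{3/2}$ is thus integrable. It is also uniformly continuous, so it tends to zero. Since $C_0$ is the zero set of $h$ in $S$, (iii) follows. □

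### C. The case of subanalytic data

A *blow-up* of $S$ is a Painlevé–Kuratowski limit of sets $(S-x_i)/\delta_i$, where $x_i\in S$ and $\delta_i\downarrow0$. The base point is allowed to move.

*Theorem 4:* A nonempty compact subanalytic set has the properties of Theorem 1 if and only if all its blow-ups are contractible.

*Proof.* Hausdorff limits of a definable family of compact sets are definable [12]. After stereographic projection, this shows that each blow-up $Z$ is closed and globally subanalytic. It is therefore a neighborhood retract. For such a set, contractibility is equivalent to the extendability of all maps of spheres to balls, and also to being a retract of $\mathbf R^n$ [4].

Assume (LLC). Let $Z=\lim S_i$, where $S_i=(S-x_i)/\delta_i$, and let $\pi_i$ be the rescaled retractions (1). A continuous map $f$ from a sphere into $Z$ extends to the ball by

$$te\mapsto\pi_i(tf(e))+t\big(f(e)-\pi_i(f(e))\big).$$

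These extensions are uniformly bounded, and their distance from $Z$ tends uniformly to zero. For large $i$, compose with a neighborhood retraction onto $Z$. This shows that $Z$ is contractible.

Conversely, assume that every blow-up is contractible. We first show that for each $\epsilon>0$ there is $\lambda_\epsilon$ such that, for all $x\in S$ and all small $\delta$,

$$S\cap B(x,\delta)\ \text{ contracts inside }\ \{d_S\le\epsilon\delta\}\cap B(x,\lambda_\epsilon\delta).\tag{11}$$

Otherwise (11) fails with $\lambda_\epsilon=i$ for some $x_i$ and $\delta_i\to0$. A subsequence of the sets $S_i$ converges to a blow-up $Z$. Let $\pi_Z:\mathbf R^n\to Z$ be a retraction. Join each $w\in S_i\cap B(0,1)$ to $\pi_Z(w)$ by a segment, and then follow $\pi_Z(tw)$ as $t$ decreases to zero. This contraction stays within $o(1)$ of the compact set $\pi_Z(B(0,1))\subset Z$. For large $i$ it contradicts the failure of (11).

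We now prove $(P_k)$ by induction. Let $f:\mathrm{bd}(\Delta^k)\to S$ have image of diameter at most $\delta$. Use (11) to extend it into $\{d_S\le\epsilon\delta\}$, and triangulate $\Delta^k$ so finely that the extension oscillates by at most $\epsilon\delta$ on each simplex.

Keep $f$ on the boundary, and replace the values at interior vertices by nearest points of $S$. Properties $(P_1),\dots,(P_{k-1})$ extend these data to a map of the $(k-1)$-skeleton into $S$; nothing is needed when $k=1$. The boundary of each small $k$-simplex has image of diameter at most $c'\epsilon\delta$, with $c'$ independent of $\epsilon$. Fix $\epsilon=1/(2c')$. The whole skeleton then has image of diameter $O(\delta)$.

Repeat the procedure in each small simplex with $\delta/2$ in place of $\delta$, and continue with meshes tending to zero. All the values eventually assigned in a simplex of generation $i$ lie in a set of diameter $O(2^{-i}\delta)$. The map defined on the union of the skeleta therefore extends continuously to $\Delta^k$, with values in $S$ and image of diameter $O(\delta)$. This proves $(P_k)$, and Lemma 1 concludes the proof. □

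For subanalytic data the restoring field can be chosen independently of the cost. Let $G=\{g\}$ outside $\Sigma$, and on $\Sigma$ let $G$ be the convex hull of the limit values of $g$. Consider the admissible inclusion

$$z'\in\sigma G(z)-(\partial\phi(x),0,0).\tag{12}$$

*Theorem 5:* Let $S$ be compact, subanalytic and satisfy (LLC). Let $\phi$ be subanalytic and locally Lipschitz, with constant $\ell$ near $S$, and let $\sigma>\ell/\omega$. Every trajectory of (12) starting close to $\Sigma$ reaches $\Sigma$ by time $c\rho(z(0))/\sigma$ and remains there. Its component $x(t)$ has finite length and converges to a point $x_*\in C$.

With $\theta$ the Lojasiewicz exponent in (14) below, convergence occurs in finite time if $\theta<1/2$, exponentially if $\theta=1/2$, and at rate $O(t^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$.

*Proof.* After rescaling time by $\sigma$, Lemma 2 applies with $v=0$. It gives the reaching time and invariance.

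As $z$ tends to $(x,0,s)\in\Sigma$, the radius $b_j<\rho$ of the active index tends to zero. Limits of the corresponding gradients $\nabla d_j$ thus belong to $\partial d_S(x)$. This convex set contains zero. Consequently, once $\Sigma$ is reached,

$$-x'\in\partial\phi(x)+\sigma M\,\partial d_S(x),\qquad M=\kappa^{-1}\sup\gamma.\tag{13}$$

The rest is the Lojasiewicz argument of [16], in the stratified form provided by [3]. There is a finite stratification of $S$ by subanalytic manifolds $X$, on which $\phi$ is $C^1$, with the following property. At $x\in X$, the orthogonal projection on the tangent space sends $\partial\phi(x)$ to the intrinsic gradient $\nabla_X\phi(x)$ and sends $\partial d_S(x)$ to zero.

For almost all $t$, the velocity is tangent to the stratum containing $x(t)$. Hence (13) gives

$$x'=-\nabla_X\phi(x),\qquad(\phi\circ x)'=-\|x'\|^2.$$

Let $\phi_\infty=\lim\phi(x(t))$. The Lojasiewicz inequality on the finitely many strata gives $\mu>0$ and $\theta\in(0,1)$ such that

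$$\|\nabla_X\phi\|\ge\mu(\phi-\phi_\infty)^\theta\tag{14}$$

whenever $\phi-\phi_\infty$ is positive and small.

Put $e(t)=\phi(x(t))-\phi_\infty$. If $e$ vanishes, then $x$ is constant afterwards. For large $t$ we obtain

$$e'\le-\mu^2e^{2\theta},\qquad\int_t^\infty\|x'\|\le\frac{e(t)^{1-\theta}}{\mu(1-\theta)}.$$

These inequalities give finite length, convergence and the three rates. Finally, (13) holds along a sequence of times tending to infinity at which $x'\to0$. Its right-hand side has closed graph, so $x_*\in C$. □

*Remark 1:* The inclusions of Theorems 3 and 5 are not Euclidean gradient flows of the penalty function of Theorem 1. The construction is an existence proof, since the Lipschitz constant in Lemma 1 comes from compactness.

*Remark 2:* We do not know whether the circle can always be omitted if more real variables are added. Quinn's theorem on mapping cylinder neighborhoods [18] suggests that it can, but does not supply the uniform bounds needed for (H1).

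## III. Examples

*Example 1.* Let $P$ be a nonempty compact polyhedron, and consider the horn

$$S=\{(t^2p,t):\ p\in P,\ 0\le t\le1\}.$$

Take a blow-up with base points $(t_i^2p_i,t_i)$ and scales $\delta_i$. After passing to a subsequence there are three cases.

- If $t_i^2/\delta_i\to0$, it is a line or a half-line.
- If $t_i^2/\delta_i$ has a finite positive limit, it is the product of $\mathbf R$ and a similar copy of $P$.
- If $t_i^2/\delta_i\to\infty$, it is a linear shear of the product of an interval and a blow-up of $P$.

Polyhedra are Lipschitz neighborhood retracts, so they satisfy (1) and their blow-ups are contractible. By Theorem 4, $S$ satisfies (LLC) exactly when $P$ is contractible.

For instance, if $P$ is the boundary of a triangle, no function $V$ defining $S$ satisfies (H1). Yet $S$ is contractible and its tangent cone at the tip is a half-line.

Contractibility of finite simplicial complexes is undecidable, as a consequence of Novikov's theorem; see the appendix of [20]. Thus no algorithm decides the properties of Theorem 1 for compact semialgebraic sets with rational coefficients.

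*Example 2.* The auxiliary variables in Theorem 1(c) cannot simply be deleted. Let $k:\mathbf R\to\mathbf R^3$ be a piecewise linear embedding, equal to $(u,0,0)$ for $|u|\ge1$, with a trefoil knot tied inside the unit ball. Let $S\subset\mathbf R^4$ be the image of

$$(u,t)\mapsto(t^2k(u/t^2),t),\qquad|u|\le2,\quad0\le t\le1,$$

extended continuously at $t=0$. This map is uniformly bi-Lipschitz in $u$, is Lipschitz in $t$, and preserves $t$. Hence $S$ is a semialgebraic bi-Lipschitz image of a rectangle, and it satisfies (LLC).

Suppose that $S$ satisfies (H). Choose two noncommuting based loops in $\mathbf R^3\setminus k(\mathbf R)$, scale them by $t^2$, and place them at height $t$. Move them along the field $-\nu$ of (8). Since $V$ increases at rate at least $m/2$, they avoid $S$, and after time $O(t^2)$ they are at distance at least $5t^2$ from it.

For small $t$, the map $(x,t')\mapsto x/t'^2$ turns this motion into a homotopy in $\mathbf R^3\setminus k(\mathbf R)$. It ends outside the unit ball and off the axis, in a region with abelian fundamental group. This contradicts the choice of the loops.

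The same argument applies in $\mathbf R^3$ to a unit segment in which a copy of the knot of size $t^2$ is tied at distance $t$ from one end, for each $t=4^{-i}$, $i\ge1$. This set is a bi-Lipschitz arc, so Theorem 2 fails in dimension three.

*Example 3.* For $a\in\{1,2\}$ consider the fork

$$S_a=\{(t,\pm\max\{t,0\}^a):\ |t|\le1\},\qquad\phi(x)=-x_1.$$

Let $K$ be nonempty and compact. No admissible inclusion can leave $S_a\times K$ invariant, make $\phi$ nonincreasing there, and send every trajectory in that set towards the two tips $(1,\pm1)$.

Indeed, by compactness and monotonicity there would be a time $T$ at which all trajectories from $S_a\times\{k_0\}$, $k_0\in K$, satisfy $\phi<-1/2$. Their positions at time $T$ form a connected set, by Kneser's theorem for admissible inclusions [1]. Its projection contains both tips, which lie in different components of $S_a\cap\{\phi<-1/2\}$. This is impossible.

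For $a=2$, the set $C$ consists of the two tips. Thus (LLC) cannot be dropped from Theorem 3, even for a semialgebraic set and a linear cost.

For $a=1$, condition (LLC) holds, and the tips are the only critical points for the limiting normal cone. Thus the Clarke cone in Theorem 3 cannot be replaced by the limiting one.
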